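# Testing for a break in linear long-memory processes: a threshold set by the Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a break in a long-range dependent series usually compare the spectra on both sides of a candidate date. We study a break that such comparisons leave aside: two independent records of the same process are joined at an unknown date, away from the ends of the sample. The process has a known causal and invertible filter of ARFIMA type, with memory parameter $0<|d|<1/2$. Its innovations are i.i.d., with a known but arbitrary law of finite variance.

We prove that the break can be detected with both error probabilities tending to zero if and only if
$$\kappa=\mathcal I\,\frac{d\tan \pi d}{\pi}-\frac{d^2}{2}-\frac{1}{2\pi^2}\operatorname{arsinh}^2\!\big(\sqrt{\mathcal I-1}\,\sin \pi d\big)\ \ge\ 1 .$$
Here $\mathcal I\in[1,\infty]$ is the Fisher information of the standardized innovation, and $\kappa=\infty$ when $\mathcal I=\infty$. If $\kappa>1$, the date can be estimated with an error bounded in probability. If $\kappa<1$, it cannot be estimated with an error negligible relative to the sample size. The spectrum therefore does not decide the question. The critical value of $|d|$ is about $0.458$ for Gaussian innovations, about $0.128$ for standard log-normal ones, and $0$ for uniform or exponential ones.

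Under an additional smoothness condition on the innovation density, we also find the logarithmic term in the entropy of a sample. This extends the Fisher–Hartwig exponent to non-Gaussian processes.

## 1 Introduction

Whether an apparent irregularity in a long record is a structural break or an effect of long-range dependence is an old question in hydrology and econometrics; see Klemeš (1974), Diebold and Inoue (2001) and Berkes et al. (2006). For breaks in the dependence structure, the usual approach is to look for a change of spectrum. It was developed by Picard (1985) and Lavielle and Ludeña (2000), and more recently by Casini and Perron (2021) and Mosaferi et al. (2025).

Kouamo, Moulines and Roueff (2011) proposed a CUSUM test based on squared wavelet coefficients, with the same null limit under short and long memory. Their alternative is a concatenation of two Gaussian records, and they prove consistency when the wavelet spectra of the two records differ. They also remark that their null limit extends to linear processes. This leaves two questions. Can the concatenation be detected when the spectra are equal? Does the answer depend on anything but second-order properties?

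We answer both for linear processes of ARFIMA type. The answer is governed by
$$\kappa=\mathcal I\,\frac{d\tan \pi d}{\pi}-\mu,\qquad \mu=\frac{d^2}{2}+\frac{1}{2\pi^2}\operatorname{arsinh}^2\!\big(\sqrt{\mathcal I-1}\,\sin \pi d\big), \tag{1}$$
with $\kappa=\mu=\infty$ if $\mathcal I=\infty$. When the filter and the innovation law are known, the junction of two independent copies is detectable if and only if $\kappa\ge1$ (Theorems 2, 3 and 4). The innovations need only have a finite variance.

For a given filter, all these models have the same covariances, and their partial sums have the same finite-dimensional Gaussian limits (Davydov, 1970). Yet for every $d\neq0$ the break is detectable once $\mathcal I$ is large enough. Gaussian innovations are the least favourable.

The mechanism is as follows. After the junction, the inverse filter is fed with the wrong past. At lag $k$ this adds to the residuals a random drift of order $k^{-1/2}$. The size of the drift is set by the variance of the innovations, whereas its visibility is set by their Fisher information. Each unit of logarithmic scale then supplies the same amount $\kappa$ of Kullback–Leibler information. The term $\mu$ is subtracted because the past of the second record is not observed. The total, $\kappa\log n$, must pay for a search over about $n$ dates.

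The closest earlier problem is that of Davis and Monroe (1984), where a deterministic square-root drift starts at a random time in Brownian motion. Yaskov (2024) gives its complete solution, which is related to Gaussian multiplicative chaos (Kahane, 1985). Our lower bound borrows from that theory the truncated second moment method, as presented by Berestycki (2017). In our problem the noise is not Gaussian, and the drift depends both on the observed past and on infinitely many hidden variables. Ignoring that these variables are hidden would give the wrong threshold. The Fisher information enters regular parametric long-memory models through local asymptotic normality (Hallin et al., 1999), where it determines efficiency. Here it determines whether consistent inference is possible.

Information between parts of a Gaussian long-memory process has been studied by Norros and Saksman (2009) and Feutrill and Roughan (2021). For a Gaussian sample, the Fisher–Hartwig formula (Widom, 1973) gives the term $\frac{d^2}{2}\log n$ in the entropy. Theorem 1 shows that this term becomes $\mu\log n$ for sufficiently regular non-Gaussian innovations.

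Section 2 describes the model and its residuals. Section 3 studies score statistics, first at one scale and then across scales. Section 4 defines the test and the estimator. Section 5 determines the attainable power above, at and below the threshold, and Section 6 gives examples.

## 2 The residuals of a concatenated linear process

**The model.** Let $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$. We assume throughout:

- **(L-1)** The $\varepsilon_t$ are i.i.d., with mean $0$ and variance $1$.
- **(L-2)** $\psi(z)=\sum_j\psi_jz^j=(1-z)^{-d}\psi^*(z)$, where $0<|d|<1/2$. The function $\psi^*$ has real coefficients, is analytic and zero-free on a disc $|z|<R$ with $R>1$, and satisfies $\psi^*(0)=1$.

This covers the causal and invertible ARFIMA models with such $d$.

We observe $Y_1,\dots,Y_n$. Under $\mathbb P_0$, $Y=X$. Under $\mathbb P_\tau$, $Y_t=X_t$ for $t\le\tau$ and $Y_t=X'_t$ for $t>\tau$, where $X'$ is an independent copy of $X$. The date $\tau$ belongs to $\mathcal T_n=\mathbb Z\cap[\eta n,(1-\eta)n]$, for a fixed $\eta\in(0,1/2)$. We call the break *detectable* if there are tests whose size tends to $0$ and whose power tends to $1$ uniformly on $\mathcal T_n$.

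Constants $C,c>0$ may depend on the model, on $\eta$ and on objects fixed earlier in a proof. They never depend on the sample size, the dates or the scales. The notation $O_P(1)$ is uniform in the same sense.

**Fisher information.** Set $\mathcal I=\int p'^2/p$ if $\varepsilon_0$ has an absolutely continuous density $p$, and $\mathcal I=\infty$ otherwise. Then $\mathcal I\ge1$, with equality only for the Gaussian law. Let $\mathcal G$ be the set of bounded functions $g$ with two bounded continuous derivatives such that $\mathbb Eg(\varepsilon_0)=0$ and $\mathbb Eg(\varepsilon_0)^2=1$. Write $\gamma=\gamma(g)=\mathbb Eg'(\varepsilon_0)$. We use two classical facts.

- **(F-1)** $\sup_{g\in\mathcal G}\gamma(g)=\sqrt{\mathcal I}$, whether $\mathcal I$ is finite or not (Huber, 1964).
- **(F-2)** If $\mathcal I<\infty$, then $h=\sqrt p$ is locally absolutely continuous and $4\int h'^2=\mathcal I$. Moreover, the densities $\prod_tp(x_t-c_t)$ and $\prod_tp(x_t)$ are mutually contiguous along any triangular array with $\sum_tc_t^2$ bounded and $\max_t|c_t|\to0$ (see Hájek and Šidák, 1967, Chapter VI).

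**The drift.** Write $1/\psi(z)=\sum_ja_jz^j$, and let $M$ be the matrix with entries
$$m(k,i)=\sum_{j=0}^{k-1}a_j\psi_{k+i-1-j},\qquad k,i\ge1 .$$
For a sequence $x$ and a date $s$, put $x^{s-}_i=x_{s+1-i}$ and $x^{s+}_k=x_{s+k}$ for $i,k\ge1$. By the definition of $M$,
$$\sum_{j\ge0}\psi_jx_{s+k-j}=\sum_{j=0}^{k-1}\psi_j\,(x^{s+}+Mx^{s-})_{k-j}. \tag{2}$$

Under $\mathbb P_\tau$ we may drive the second record by $\varepsilon^{\tau+}$ after $\tau$, and by an independent copy $\varepsilon'=(\varepsilon'_i)_{i\ge1}$ of $\varepsilon^{\tau-}$ up to $\tau$. Define $e$, $V$ and $Z$ by
$$e^{\tau-}=\varepsilon^{\tau-},\qquad V=M(\varepsilon'-e^{\tau-}),\qquad e^{\tau+}=\varepsilon^{\tau+}+V,\qquad Z=e^{\tau+}+Me^{\tau-}. \tag{3}$$
Thus $Z=\varepsilon^{\tau+}+M\varepsilon'$. Under $\mathbb P_0$, set $e=\varepsilon$.

By (2), $Y_t=\sum_j\psi_je_{t-j}$ under every hypothesis, so the sample is a fixed function of $(e_t)_{t\le n}$. Conversely, the observable residuals are
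$$r_t=\sum_{j=0}^{t-1}a_jY_{t-j}=e_t+V^0_t,\qquad V^0=M\varepsilon^{0-}. \tag{4}$$

**Lemma 1.** *For all $k,i\ge1$,*
$$|m(k,i)|+k\,|m(k+1,i)-m(k,i)|\le C\,\frac{(i/k)^d}{k+i}. \tag{5}$$
*If $\ell\to\infty$, $k/\ell\to x>0$ and $i/\ell\to y>0$, then*
$$\ell\, m(k,i)\to\mathfrak m(x,y)=\frac{\sin\pi d}{\pi}\,\frac{(y/x)^d}{x+y}.$$

*Proof.* Suppose first that $\psi^*=1$, and call the kernel $m_0$. The recursions $ja_j=(j-1-d)a_{j-1}$ and $j\psi_j=(j-1+d)\psi_{j-1}$ give, for $0\le j<N$,
$$dN\,a_j\psi_{N-j}=ja_j\,(N-j+1)\psi_{N-j+1}-(j+1)a_{j+1}\,(N-j)\psi_{N-j}.$$
Summing over $j<k$ with $N=k+i-1$, we obtain
$$m_0(k,i)=-\frac{ka_k\; i\psi_i}{d\,(k+i-1)} .$$
Both assertions follow, because $ka_k\sim k^{-d}/\Gamma(-d)$, $i\psi_i\sim i^d/\Gamma(d)$ and $(k+1)a_{k+1}=(1-d/k)\,ka_k$.

In general, $\sum_{k,i} m(k,i)z^{k-1}w^{i-1}=(1-\psi(w)/\psi(z))/(z-w)$. Marking with a star the quantities attached to $\psi^*$, we deduce
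$$m(k,i)=m^*(k,i)+\sum_{u=0}^{k-1}\sum_{v=0}^{i-1}a^*_u\psi^*_v\,m_0(k-u,i-v).$$
The arrays $m^*$, $a^*$ and $\psi^*$ decay exponentially, and $\sum_u a_u^*\sum_v\psi_v^*=1$. Since $k/(k-u)\le1+u$ and $i/(i-v)\le1+v$, the bound (5) passes from $m_0$ to $m$. The limit follows by dominated convergence. ∎

Put $b=\int_0^\infty\mathfrak m(1,y)^2\,dy$. Lemma 1 and the Schur test with weights $i^{-1/2}$ give
$$\|M\|_{\ell^2\to\ell^2}<\infty,\qquad \sum_km(k,i)^2\le \frac Ci,\qquad k\sum_im(k,i)^2\to b . \tag{6}$$
By (5), the increments of $V^0$ have $L^2$ norm $O(t^{-3/2})$. Hence
$$\max_{t\ge\eta n/2}|V_t^0|=O_P(n^{-1/2}). \tag{7}$$

**The information rates.** Let $\mathcal M$ be the operator on $L^2(0,\infty)$ with kernel $\mathfrak m$. The unitary map $f\mapsto \mathrm e^{v/2}f(\mathrm e^v)$ turns it into convolution on $\mathbb R$ with the exponentially decaying function
$$\frac{\sin\pi d}{\pi}\,\frac{\mathrm e^{-dv}}{2\cosh(v/2)}. \tag{8}$$
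The Fourier transform of (8) has squared modulus
$$\varrho(\omega)=\frac{\sin^2\pi d}{\cosh^2\pi\omega-\sin^2\pi d},$$
so $b=\frac1{2\pi}\int\varrho$. For $v>0$, define
$$\mu(v)=\frac1{4\pi}\int_{\mathbb R}\log(1+v\varrho(\omega))\,d\omega,\qquad\kappa(v)=vb-\mu(v).$$
Both functions are continuous and increase to infinity.

For $0<z<1$, the substitution $t=\tanh\pi\omega$ gives
$$\frac1{2\pi}\int\frac{z\,d\omega}{\cosh^2\pi\omega-z^2}=\frac{\arcsin z}{\pi^2\sqrt{1-z^2}} .$$
Hence $b=d\tan(\pi d)/\pi$. Integrating in $z$ yields
$$-\frac1{4\pi}\int\log\Big(1-\frac{z^2}{\cosh^2\pi\omega}\Big)d\omega=\frac{\arcsin^2z}{2\pi^2},$$
which extends analytically to imaginary $z$. Now $1+v\varrho$ is the ratio of $1+(v-1)\sin^2\pi d/\cosh^2\pi\omega$ to $1-\sin^2\pi d/\cosh^2\pi\omega$. Therefore $\kappa(\mathcal I)$ and $\mu(\mathcal I)$ are the numbers $\kappa$ and $\mu$ of (1).

## 3 Asymptotic behaviour of the score statistics

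### 3.1 The single-scale case

Let $\varphi$ be a finite vector of continuous functions with compact support in $(0,\infty)$. By analogy with wavelet coefficients at scale $\ell$, set
$$\langle x\rangle_\ell=\ell^{-1/2}\sum_{k\ge1}\varphi(k/\ell)\,x_k .$$
A function $g\in\mathcal G$ acts on sequences coordinatewise. Let $W,W',B$ be independent standard white noises on $(0,\infty)$, and put
$$S=B+\gamma\mathcal M(W'-W),\qquad S'=B+\gamma\mathcal MW'.$$

**Lemma 2.** *Let $g\in\mathcal G$. Under $\mathbb P_\tau$, as $\ell\to\infty$,*
$$\big(\langle e^{\tau-}\rangle_\ell,\ \langle\varepsilon'\rangle_\ell,\ \langle g(\varepsilon^{\tau+})\rangle_\ell,\ \langle g(e^{\tau+})\rangle_\ell,\ \langle g(Z)\rangle_\ell\big)\xrightarrow{\ \mathcal L\ }(W,W',B,S,S')(\varphi).$$
*The same holds for test functions that depend on $\ell$, have supports in a fixed compact subset of $(0,\infty)$, and converge uniformly to $\varphi$.*

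*Proof.* Taylor's formula gives
$$g(e_{\tau+k})=g(\varepsilon_{\tau+k})+\gamma V_k+\big(g'(\varepsilon_{\tau+k})-\gamma\big)V_k+O(V_k^2).$$
The drift is independent of $\varepsilon^{\tau+}$, and $\mathbb EV_k^2\le C/k$. The last two terms thus contribute $O(\ell^{-1/2})$ to $\langle g(e^{\tau+})\rangle_\ell$, in $L^2$ and in $L^1$ respectively. The same argument applies to $Z$.

What remains consists of linear forms in three independent i.i.d. sequences. Let $c_i$ be the coefficient of $\varepsilon_i'$ in $\langle M\varepsilon'\rangle_\ell$. By Lemma 1 and dominated convergence, the step functions $y\mapsto\ell^{1/2}c_{\lceil\ell y\rceil}$ converge in $L^2$ to $\mathcal M^*\varphi$. So the covariances converge and the largest coefficient tends to zero. Lindeberg's theorem concludes the proof. ∎

**Lemma 3.** *Fix $\gamma>0$, and restrict all the limit processes to a window $(x,x\mathrm e^A)$. The Kullback–Leibler divergence of $(W,S)$ from $(W,B)$ is $\kappa(\gamma^2)A+O(1)$. The mutual information of $W'$ and $S'$ is $\mu(\gamma^2)A+O(1)$. The remainders are uniform in $x$ and $A$.*

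*Proof.* Let $\Pi$ be the restriction to the window. Set
$$T=\gamma^2\mathcal M\mathcal M^*,\qquad R=\gamma^2\,\Pi\mathcal M(1-\Pi)\mathcal M^*\Pi .$$
By (8), $\operatorname{tr}\Pi T\Pi=\gamma^2bA$ and $\operatorname{tr}\Pi\log(1+T)\Pi=2\mu(\gamma^2)A$. The exponential decay of (8) shows that $\operatorname{tr}R$ and the Hilbert–Schmidt norm of $(1-\Pi)T\Pi$ are bounded.

We use an argument of Laptev and Safarov (1996). Let $v$ be a unit eigenvector of $\Pi T\Pi$ in the range of $\Pi$, with eigenvalue $\lambda$. The spectral measure of $T$ at $v$ has mean $\lambda$ and variance $\|(1-\Pi)Tv\|^2$. By Taylor's formula, $\log(1+\lambda)$ and $(\log(1+T)v,v)$ differ by at most half this variance. Summing over an eigenbasis gives
$$\log\det(1+\Pi T\Pi)=2\mu(\gamma^2)A+O(1).$$

Given $\Pi W$, the process $\Pi S$ is Gaussian with mean $-\gamma\Pi\mathcal M\Pi W$ and covariance $1+\Pi T\Pi+R$. The expected squared norm of this mean is $\operatorname{tr}\Pi T\Pi-\operatorname{tr}R$. The divergence is therefore
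$$\operatorname{tr}\Pi T\Pi-\tfrac12\log\det(1+\Pi T\Pi+R).$$
Similarly, the mutual information is $\frac12\log\det(1+\Pi T\Pi)-\frac12\log\det(1+R)$. Adding $R$ changes a log-determinant by at most $\operatorname{tr}R$, and the lemma follows. ∎

For bounded Lipschitz functions $F$ and $F'$, define
$$F_\ell(s;x)=F\big(\langle x^{s-}\rangle_\ell,\langle g(x^{s+})\rangle_\ell\big),\qquad w_\ell=\frac{\exp F'(\langle\varepsilon'\rangle_\ell,\langle g(Z)\rangle_\ell)}{\int\exp F'(u,\langle g(Z)\rangle_\ell)\,\nu_\ell(du)},$$
where $\nu_\ell$ is the law of $\langle\varepsilon'\rangle_\ell$. The first quantity measures evidence for a break at $s$. The second measures what the data reveal about the hidden past. By (3), $Z$ is a function of $e$ alone. So, for each fixed $e$, $w_\ell$ integrates to one against the law of $\varepsilon'$.

**Proposition 1.** *Let $\kappa_0<\kappa$ and $\mu_0<\mu$. There exist $g\in\mathcal G$, $A>0$, $\ell_*\ge1$, a vector $\varphi$ supported in $(1,\mathrm e^A)$ and bounded Lipschitz functions $F,F'$ such that, for all $\ell\ge\ell_*$,*
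$$\mathbb E\exp F_\ell(s;\varepsilon)\le1,\qquad\mathbb E_\tau F_\ell(\tau;e)\ge\kappa_0A+1,\qquad\mathbb E_\tau\log w_\ell\ge\mu_0A+1. \tag{9}$$

*Proof.* By (F-1), choose $g$ with $\kappa(\gamma^2)>\kappa_0$ and $\mu(\gamma^2)>\mu_0$. For $A$ large, the two quantities in Lemma 3 exceed $\kappa_0A+1$ and $\mu_0A+1$.

The Donsker–Varadhan formula expresses the divergence of $Q$ from $P$ as $\sup_F\{\mathbb E_QF-\log\mathbb E_P\mathrm e^F\}$. The supremum may be restricted to bounded Lipschitz functions of finitely many coordinates. After adding a constant, we thus find $\varphi$ and $F$ with
$$\mathbb E\,\mathrm e^{F(W(\varphi),B(\varphi))}<1,\qquad\mathbb EF(W(\varphi),S(\varphi))>\kappa_0A+1 .$$
Lemma 2 gives the first two inequalities for large $\ell$.

Choose $F'$ in the same way for the law of $(W',S')$ and the product of its marginals, enlarging $\varphi$ if necessary. By Jensen's inequality, $\mathbb E_\tau\log w_\ell$ is at least the Donsker–Varadhan functional of $F'$ for the pair $(\langle\varepsilon'\rangle_\ell,\langle g(Z)\rangle_\ell)$. Lemma 2 applies again. ∎

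### 3.2 The multiple-scale case

We need laws of large numbers that hold simultaneously over all numbers of scales.

**Lemma 4.** *Let $R_1,R_2,\dots$ be centred, and suppose that every sum of $J$ consecutive terms has variance at most $CJ$. Then, for each $\delta>0$, $\sup_J(|R_1+\dots+R_J|-\delta J)$ is bounded above in probability, with a bound depending only on $C$ and $\delta$.*

*Proof.* The Rademacher–Menshov inequality (Serfling, 1970) bounds the second moment of the largest of the first $2^k$ partial sums by $C'2^k(k+1)^2$. The supremum therefore exceeds $x$ with probability at most $\sum_kC'2^k(k+1)^2/(x+\delta2^{k-1})^2$. This tends to $0$ as $x\to\infty$. ∎

**Proposition 2.** *In the setting of Proposition 1, let $\ell_1,\ell_2,\ldots\ge\ell_*$ be a finite or infinite geometric progression with ratio $\mathrm e^{A}$ or $\mathrm e^{-A}$. Under $\mathbb P_\tau$, simultaneously for all $J$,*
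$$\sum_{j\le J}F_{\ell_j}(\tau;e)\ge\kappa_0AJ-O_P(1),\qquad\sum_{j\le J}\log w_{\ell_j}\ge\mu_0AJ-O_P(1).$$

*Proof.* Each term is a Lipschitz function of the statistics in Lemma 2. By (5), changing one of $\varepsilon_i'$, $\varepsilon_i^{\tau-}$, $\varepsilon_i^{\tau+}$ by $\Delta$ changes the $j$-th term by at most $C|\Delta|c_{ij}$, where
$$c_{ij}=i^{-1/2}\min(i/\ell_j,\ \ell_j/i)^{1/2-|d|}.$$
We have $\sum_jc_{ij}\le Ci^{-1/2}$ and $\sum_ii^{-1/2}c_{ij}\le C$. By the Efron–Stein inequality, a sum of $J$ terms has variance at most $C\sum_i(\sum_jc_{ij})^2\le CJ$. Apply Lemma 4 with $\delta=1$, and use (9). ∎

**Lemma 5.** *Fix $A,\delta>0$. Uniformly in $m\ge1$, and simultaneously for all $k\ge1$ and all $\ell=m\mathrm e^{-jA}\ge1$ with $j\ge0$,*
$$|V_k|\le O_P(1)\,k^{-1/2}\big(1+|\log(m/k)|\big)^{1/4}, \tag{10}$$
$$\sum_{\ell<k\le m}V_k^2\le(2b+\delta)\log(m/\ell)+O_P(1). \tag{11}$$

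*Proof.* The variables $\zeta_i=\varepsilon_i'-\varepsilon_i^{\tau-}$ are symmetric, with variance $2$. Put $\tilde\zeta_i=\zeta_i\mathbf 1\{\zeta_i^2\le Ri\}$ and $\tilde V=M\tilde\zeta$. Then $V=\tilde V$ with probability at least $1-2/R$. It is thus enough to treat $\tilde V$ for fixed $R$.

By (5), both $k^{1/2}\tilde V_k$ and $k^{3/2}(\tilde V_{k+1}-\tilde V_k)$ are sums of independent, centred, uniformly bounded terms with bounded total variance. Rosenthal's inequality gives
$$\|\tilde V_k\|_8\le Ck^{-1/2},\qquad\|\tilde V_{k+1}-\tilde V_k\|_8\le Ck^{-3/2}. \tag{12}$$
Hence $\max_{2^j\le k<2^{j+1}}k^{1/2}|\tilde V_k|$ is bounded in $L^8$. It exceeds $x(1+|j-\log_2m|)^{1/4}$ with probability at most $Cx^{-8}(1+|j-\log_2m|)^{-2}$. Summing over $j$ proves (10).

Next, $\sum_{\ell<k\le\ell'}\tilde V_k^2$ is a quadratic form in $\tilde\zeta$ with a nonnegative definite matrix $\Gamma$. By (6), $\|\Gamma\|\le C$ and $\Gamma_{ii}\le C/i$. Also $\mathbb E\tilde\zeta_i^4\le2Ri$. The variance of the form is therefore at most
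$$8\operatorname{tr}\Gamma^2+2R\sum_ii\,\Gamma_{ii}^2\le C\operatorname{tr}\Gamma\le C\big(1+\log(\ell'/\ell)\big).$$
Its mean is at most $2\operatorname{tr}\Gamma\le(2b+\delta/2)\log(\ell'/\ell)+C$. Lemma 4 gives (11). ∎

Proposition 1 gives lower bounds on two information quantities. For regular densities their sum can be computed, and this makes both bounds sharp. Let $\operatorname{Ent}$ denote differential entropy.

**Theorem 1.** *Assume (L-1), (L-2) and $\mathcal I<\infty$. Suppose that $D(a)=\int p(x)\log\frac{p(x)}{p(x+a)}\,dx$ satisfies $D(a)\le Ca^2$ for all $a$, and $D(a)\sim\mathcal Ia^2/2$ as $a\to0$. Then*
$$\operatorname{Ent}(X_1,\dots,X_n)=n\operatorname{Ent}(\varepsilon_0)+\mu\log n+o(\log n).$$

**Remark 1.** The condition on $D$ holds for the Laplace law. It also holds whenever $\log p$ has a bounded continuous second derivative, as for the Gaussian, logistic and Student laws. It is not used elsewhere in the paper.

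*Proof.* Write $e$ for $(e_t)_{t\le\tau+n}$. Let $K_n$ be the divergence of its law under $\mathbb P_\tau$ from its law under $\mathbb P_0$. Let $I_n$ be the mutual information of $\varepsilon'$ and $e$ under $\mathbb P_\tau$.

By the chain rule, $K_n+I_n$ is the divergence of the law of $(e,\varepsilon')$ from that of two independent i.i.d. sequences. Conditioning on $(e^{\tau-},\varepsilon')$ gives
$$K_n+I_n=\sum_{k\le n}\mathbb ED(V_k).$$
The variables $kV_k^2$ are uniformly integrable, as one sees by splitting $\zeta_i$ into a bounded part and a part of small variance. By (6),
$$K_n+I_n=(\mathcal Ib+o(1))\log n=(\kappa+\mu+o(1))\log n .$$

The scales $\ell_*\mathrm e^{jA}\le n\mathrm e^{-A}$ involve disjoint sets of lags. So $\exp\sum_\ell F_\ell(\tau;e)$ has null expectation at most one, and $\prod_\ell w_\ell$ integrates to one in $\varepsilon'$. The Donsker–Varadhan inequality and (9) give $K_n\ge\kappa_0\log n-C$ and $I_n\ge\mu_0\log n-C$. Since $\kappa_0<\kappa$ and $\mu_0<\mu$ are arbitrary, $I_n\sim\mu\log n$.

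Finally, $e^{\tau-}$ is independent of $(\varepsilon',Z)$. Thus $I_n$ is the mutual information of $\varepsilon'$ and $(Z_1,\dots,Z_n)$, which equals $\operatorname{Ent}(Z_1,\dots,Z_n)-n\operatorname{Ent}(\varepsilon_0)$. By (2), a linear map of determinant one sends $(Z_1,\dots,Z_n)$ to a sample of $X$. ∎

## 4 Test statistics

Suppose that $\kappa>1$. Fix $\delta>0$ with $\kappa_0=1+3\delta<\kappa$, and take the objects given by Proposition 1. Put $\ell_j=\ell_*\mathrm e^{jA}$, and let $J_n$ be the largest $J$ with $\ell_J\le\eta n/2$. Define
$$T_J(s;x)=\sum_{j=0}^{J-1}F_{\ell_j}(s;x).$$
This statistic uses only the $x_t$ with $|t-s|\le\ell_J$, and its terms use disjoint sets of coordinates. By (9) and Markov's inequality,
$$\mathbb P\big(T_J(s;\varepsilon)\ge(1+\delta)AJ\big)\le \mathrm e^{-(1+\delta)AJ}. \tag{13}$$
Since $F$ and $g$ are Lipschitz, the Cauchy–Schwarz inequality gives
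$$|T_J(s;x)-T_J(s;x')|\le C\sqrt J\,\Big(\sum_{|t-s|\le\ell_J}(x_t-x_t')^2\Big)^{1/2}. \tag{14}$$

The test rejects stationarity when
$$\max_{s\in\mathcal T_n}T_{J_n}(s;r)\ge(1+2\delta)AJ_n. \tag{15}$$
To estimate the date, let $J(s)$ be the least $J_0\in\{1,\dots,J_n+1\}$ such that $T_J(s;r)\ge(1+2\delta)AJ$ for all $J_0\le J\le J_n$. Let $\hat\tau$ be a minimizer of $J(s)$ on $\mathcal T_n$.

## 5 Power of the tests

### 5.1 Power above the threshold

**Theorem 2.** *Assume (L-1), (L-2) and $1<\kappa\le\infty$. The size of the test (15) tends to $0$, and its power tends to $1$ uniformly on $\mathcal T_n$. Moreover,*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \max_{\tau\in\mathcal T_n}\mathbb P_\tau(|\hat\tau-\tau|>x)=0 .$$

**Remark 2.** The proof uses $r$ only through the bound $\sum_{\eta n/2\le t\le n}(r_t-e_t)^2=O_P(1)$. The theorem therefore holds for any estimated residuals with this property. It also holds if the second record is multiplied by $1+O(n^{-1/2})$. Such a change of variance between independent records is thus detected and dated, however small it is.

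*Proof.* The bound in Remark 2 follows from (4) and (7). By (14), replacing $r$ by $e$ changes $T_J(s;\cdot)$ by at most $O_P(1)\sqrt J$, simultaneously for all $s\in\mathcal T_n$ and $J\le J_n$.

Under $\mathbb P_0$ we have $e=\varepsilon$. By (13), the size is then at most $n\mathrm e^{-(1+\delta)AJ_n}+o(1)$, which tends to $0$.

Under $\mathbb P_\tau$, Proposition 2 gives $T_J(\tau;r)\ge(1+3\delta)AJ-O_P(1)\sqrt J$ for all $1\le J\le J_n$. Hence $J(\tau)=O_P(1)$, and the power tends to $1$.

Fix $J_0\le J_n$. To each $s\in\mathcal T_n$ with $|s-\tau|>2\ell_{J_0}$, attach the largest $J\le J_n$ such that $2\ell_J<|s-\tau|$. At most $C\mathrm e^{AJ}$ dates are attached to a given $J$. By (13), outside an event of probability at most $C\mathrm e^{-\delta AJ_0}$, all these pairs satisfy $T_J(s;\varepsilon)<(1+\delta)AJ$.

In the window $|t-s|\le\ell_J$ we have $\ell_J<|t-\tau|\le C\ell_J$. By (10) with $m=1$ and by (14),
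$$T_J(s;r)\le T_J(s;\varepsilon)+O_P(1)\,J^{3/4}$$
for all these pairs at once. So, with probability tending to $1$ as $J_0\to\infty$, each such $s$ has $J(s)>J_0$ while $J(\tau)\le J_0$. On this event, $|\hat\tau-\tau|\le2\ell_{J_0}$. ∎

### 5.2 Power at the threshold

When $\kappa=1$, the mean evidence only pays for the search. Its fluctuations still reveal the break.

**Theorem 3.** *Assume (L-1), (L-2) and $\kappa=1$. Then the break is detectable.*

*Proof.* Here $\mathcal I<\infty$. We build a test in the limit model with $\gamma=\sqrt{\mathcal I}$ and then transfer it to the sample. We use the following observation three times. If the kernel $\gamma\mathfrak m(x,y)$ is modified, over the observed values of $x$, by a kernel of $L^2$ norm $\vartheta$, then the law of $(W,S)$ changes by at most $\vartheta$ in total variation. Indeed, given $W$ and $W'$, the modification is a shift of the white noise $B$ with expected squared norm $2\vartheta^2$.

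**Step 1.** For large $u$, consider the window $(\mathrm e^{-u},\mathrm e^{-\sqrt u})$. Let $L$ be the likelihood ratio of $(W,S)$ to $(W,B)$ on this window, and write the covariance of $(W,S)$ as $1+G$.

Under the law of $(W,S)$, $\log L$ has mean $u-\sqrt u+O(1)$, by Lemma 3. Its centred part is $\frac12\sum_i\lambda_i(N_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $G$ and the $N_i$ are independent standard normal variables. The $\lambda_i$ are bounded. Also $\sum_i\lambda_i^2\ge cu$, because $G$ has the off-diagonal block $-\gamma\Pi\mathcal M\Pi$. By the central limit theorem, the event $\{\log L\ge u+2\sqrt u\}$ has probability at least $4c_0$, for some $c_0>0$ and all large $u$. Its null probability is at most $\mathrm e^{-u-2\sqrt u}$.

Approximating its indicator, we obtain a vector $\varphi_u$ supported in the window and a continuous function $\Phi_u$ with values in $[0,1]$ such that
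$$\mathbb E\Phi_u(W(\varphi_u),B(\varphi_u))\le2\mathrm e^{-u-2\sqrt u},\qquad\mathbb E\Phi_u(W(\varphi_u),S(\varphi_u))\ge3c_0. \tag{16}$$

**Step 2.** If the candidate date is off by $\theta$, the statistic becomes
$$\Phi_u^\theta=\Phi_u\big(W(\varphi_u(\cdot+\theta)),\ S(\varphi_u(\cdot-\theta))\big).$$
Extend the noises to $\mathbb R$, and extend $\mathfrak m$ by zero for $y\le0$. In law, the offset amounts to replacing $\mathfrak m(x,y)$ by $\mathfrak m(x+\theta,y-\theta)$. Since $\int((y-\theta)_+^d-y_+^d)^2dy=C|\theta|^{1+2d}$, scaling gives, for $|\theta|\le \mathrm e^{-u}/2$,
$$\int_{\mathrm e^{-u}}^\infty\!\int_{\mathbb R}\big(\mathfrak m(x+\theta,y-\theta)-\mathfrak m(x,y)\big)^2dy\,dx\le C\int_{\mathrm e^{-u}}^\infty\Big(\frac{|\theta|}x\Big)^{1+2d}\frac{dx}x\le C(|\theta|\mathrm e^u)^{1+2d}.$$
Hence $\mathbb E\Phi_u^\theta\ge2c_0$ for $|\theta|\le \mathrm e^{-u-\sqrt u}$ and $u$ large.

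**Step 3.** Take $u_1<\dots<u_N$ with $\sqrt{u_{j+1}}\ge2u_j$, and offsets $|\theta_j|\le \mathrm e^{-u_j-\sqrt{u_j}}$. The intervals $\Delta_j=(\mathrm e^{-3u_j/2},\mathrm e^{-3\sqrt{u_j}/4})$ are disjoint. For $x\in(\mathrm e^{-u_j}/2,\,2\mathrm e^{-\sqrt{u_j}})$, replace $\mathfrak m(x,y)$ by zero when $y\notin\Delta_j$. By (8), this modification has $L^2$ norm at most $C\sum_j\mathrm e^{-c\sqrt{u_j}}$. It makes the variables $\Phi_{u_j}^{\theta_j}$ independent.

Given $\alpha>0$, we can therefore choose $N$, and then $u_1$, so large that
$$\mathbb E\prod_j\big(1-\Phi_{u_j}^{\theta_j}\big)\le\alpha$$
for all admissible offsets. We may also require $\sum_j\mathrm e^{-\sqrt{u_j}}\le\min(\alpha,\eta/2)$. With these objects fixed, (F-1) gives $g\in\mathcal G$ for which the same expectation, computed with $\gamma(g)$, is at most $2\alpha$.

**Step 4.** For each $j$, take a grid in $\mathcal T_n$ with mesh at most $n\mathrm e^{-u_j-\sqrt{u_j}}$ and at most $2\mathrm e^{u_j+\sqrt{u_j}}$ points. At each grid point $s$, evaluate $\Phi_{u_j}$ at $(\langle e^{s-}\rangle_n,\langle g(e^{s+})\rangle_n)$, computed with $\varphi_{u_j}$. Reject with probability $1-\prod(1-\Phi)$, the product being over all these values.

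By Lemma 2 and (16), the limiting size is at most $4\alpha$. For any sequence $\tau_n\in\mathcal T_n$, keep only the nearest point of each grid, and apply Lemma 2 along subsequences on which the offsets $(s-\tau_n)/n$ converge. Step 3 shows that the limiting power is at least $1-2\alpha$. A diagonal argument in $\alpha$ gives tests based on $(e_t)_{\eta n/2\le t\le n}$ whose two errors tend to zero uniformly.

It remains to replace $e$ by $r$. Under $\mathbb P_\tau$, define $c_t=0$ for $t<\eta n/2$, $c_t=V_t^0$ for $\eta n/2\le t\le\tau$, and
$$c_{\tau+k}=V^0_{\tau+k}+(Mc^{\tau-})_k,\qquad 1\le k\le n-\tau .$$
By (3), replacing $\varepsilon$ by $\varepsilon+c$ turns $e$ into $r$ on $[\eta n/2,n]$. The shift $c$ is a function of $\varepsilon^{0-}$. By (6) and (7), $\sum_t c_t^2=O_P(1)$. By (5), $\sum_{i\le n}|m(k,i)|\le Cn^{|d|}$, so $\max_t|c_t|\to0$ in probability.

Applying (F-2) conditionally on $\varepsilon^{0-}$ shows that the law of $r$ on $[\eta n/2,n]$ is contiguous to that of $e$. Under $\mathbb P_0$ the same holds with the shift $V^0$. Both errors therefore still tend to zero. ∎

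### 5.3 Power below the threshold

**Theorem 4.** *Assume (L-1), (L-2) and $\kappa<1$. There is $q\in(0,1]$, equal to $1$ if $p>0$ almost everywhere, with the following properties. Averages are taken over $\tau\in\mathcal T_n$.*

1. *If the size of a sequence of tests tends to $0$, the upper limit of its average power is at most $1-q$.*
2. *For any estimators $\hat\tau_n$ and any $\delta_n\to0$, the upper limit of the average of $\mathbb P_\tau(|\hat\tau_n-\tau|\le\delta_nn)$ is at most $1-q$.*
3. *If $p>0$ almost everywhere and the average power of a sequence of tests tends to $1$, then its size tends to $1$.*

**Remark 3.** We take $q=\mathbb P_\tau(p(e_t)>0\text{ for all }t>\tau)$. It allows for the possibility that the drift pushes a residual out of the support of the innovations. The theorem holds even for procedures that see all of $(e_t)_{t\le n}$.

The proof rests on the following truncated likelihood ratios.

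**Proposition 3.** *Under the assumptions of Theorem 4, $q>0$. Moreover, there is $\kappa'\in(0,1)$ with the following property. For each $\beta>0$ there is $C_\beta$ such that, for every integer $m\ge1$, there are functions $L_\tau\ge0$ of $(e_t)_{t\le\tau+m}$ satisfying:*

- *(a) $\mathbb E_0[L_\tau\mathbf 1_E]\le\mathbb P_\tau(E)$ for every event $E$ determined by $(e_t)_{t\le\tau+m}$;*
- *(b) $\mathbb E_0L_\tau\ge q-\beta$;*
- *(c) $\displaystyle\mathbb E_0L_sL_\tau\le1+C_\beta\Big(\frac m{1+|\tau-s|}\Big)^{\kappa'}\mathbf 1\{|\tau-s|<m\}$.*

*Proof.* Since $\kappa<1$, $\mathcal I$ is finite. We first control single likelihood ratios, then their product, and finally the second moment.

**Step 1.** Let $H$ be the uncentred Hardy–Littlewood maximal function of $|h'|$. Its use here follows an idea from Nguyen (2006). Put
$$N=\frac{H(\varepsilon_0)}{h(\varepsilon_0)},\qquad\rho_a=\frac{h(\varepsilon_0+a)}{h(\varepsilon_0)}-1 .$$
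The maximal inequality gives $\mathbb EN^2\le\int H^2<\infty$, and $|\rho_a|\le|a|N$ by definition. Also,
$$\mathbb E\rho_a^2\le-2\,\mathbb E\rho_a=\int\big(h(x+a)-h(x)\big)^2dx\le\mathcal Ia^2/4 . \tag{17}$$

The inequality $p(\varepsilon_0)>4p(\varepsilon_0+a)$ implies $2|a|N>1$. Take the truncated drift $\tilde V$ of Lemma 5, and a copy of $N$ independent of it. By (12),
$$\sum_k\mathbb P\big(2|\tilde V_k|N>1\big)\le\mathbb E\sum_k\min(1,CN^4/k^2)\le C\,\mathbb EN^2<\infty .$$
Letting $R\to\infty$, we see that almost surely $p(\varepsilon_{\tau+k})\le4p(e_{\tau+k})$ for all but finitely many $k$. Hence the events
$$\Omega_K=\{p(\varepsilon_{\tau+k})\le Kp(e_{\tau+k})\text{ for all }k\ge1\}$$
satisfy $\mathbb P_\tau(\Omega_K)\uparrow q$ as $K\to\infty$. Clearly $q=1$ if $p>0$ almost everywhere.

We show that $q>0$ in general. Given $V$, the events $\{p(e_{\tau+k})=0\}$ are independent. Only finitely many occur, so their conditional probabilities are summable. By (17), these probabilities are at most $\mathcal IV_k^2/4$. It is thus enough to prove that $\sup_k|V_k|<\mathcal I^{-1/2}$ with positive probability.

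The contribution of $(\zeta_i)_{i>i_0}$ to $V$ has expected supremum at most
$$\sum_k\Big(2\sum_{i>i_0}|m(k+1,i)-m(k,i)|^2\Big)^{1/2}.$$
By (5) and dominated convergence, this tends to $0$ as $i_0\to\infty$. Each of the remaining $\zeta_i$ is a difference of two i.i.d. variables, so it is arbitrarily small with positive probability. Independence gives the claim.

**Step 2.** Fix $K\ge4$ with $\mathbb P_\tau(\Omega_K)\ge q-\beta/2$. Put $\lambda_a(x)=p(x-a)/p(x)$ when $p(x)>0$ and this ratio is at most $K$, and $\lambda_a(x)=0$ otherwise. Then $\int\lambda_ap\le1$ and $(\lambda_a-1)^2p\le C(h(\cdot-a)-h)^2$. By (17) and the Cauchy–Schwarz inequality,
$$\int\lambda_a\lambda_{a'}\,p\le1+\int(\lambda_a-1)(\lambda_{a'}-1)\,p\le1+C|a||a'|. \tag{18}$$

Let $\xi_a$ be $-2\log(1+\rho_a)$ clipped to $[-1,\log K]$. Then
$$\log\lambda_a(\varepsilon_0+a)\le\xi_a,\qquad|\xi_a|\le C|\rho_a|,\qquad\xi_a\le-2\rho_a+\rho_a^2+C\rho_a^2\min(|\rho_a|,1).$$
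The last term has expectation at most $Ca^2\,\mathbb E[N^2\min(|a|N,1)]$, which is $o(a^2)$ as $a\to0$. By (17), for any $\delta'>0$ and all $a$,
$$\mathbb E\xi_a\le(\mathcal I/2+\delta')a^2+C_{\delta'}|a|^3,\qquad\mathbb E\xi_a^2\le Ca^2. \tag{19}$$

Choose $\delta>0$ with $\kappa'=\kappa+3\delta<1$, and apply Proposition 1 with $\mu_0=\mu-\delta$. These choices do not depend on $\beta$. Let $\mathcal L$ consist of $m$ and of those scales $m\mathrm e^{-jA}$, $j\ge1$, that are at least $\ell_*$. Define
$$\Lambda^\ell=\prod_{\ell<k\le m}\lambda_{V_k}(e_{\tau+k}),\qquad w^\ell=\prod_{\ell'\in\mathcal L,\ \ell\le\ell'<m}w_{\ell'} .$$

Under $\mathbb P_\tau$ and given $V$, $\log\Lambda^\ell$ is bounded above by a sum of independent variables distributed as $\xi_{V_k}$. Their conditional means are controlled by (19) and (11), since $\sum_k|V_k|^3<\infty$ by (10). Their centred versions are uncorrelated with variances $O(1/k)$, so Lemma 4 applies to them. Taking $\delta'$ and the slack in Lemmas 4 and 5 small enough, we get the first of the bounds
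$$\log\Lambda^\ell\le(\mathcal Ib+\delta)\log\frac m\ell+O_P(1),\qquad\log w^\ell\ge(\mu-\delta)\log\frac m\ell-O_P(1). \tag{20}$$
The second is Proposition 2. Both hold simultaneously for all $\ell\in\mathcal L$.

**Step 3.** Regard $V$, $\Lambda^\ell$ and $w^\ell$ as functions of $(e,\varepsilon')$ through (3). Let $G_\tau$ be the event on which
$$|V_k|\le x\,k^{-1/2}\big(1+|\log(m/k)|\big)^{1/4}\quad\text{for all }k\ge1, \tag{21}$$
$$\Lambda^\ell\le x\,(m/\ell)^{\kappa+2\delta}\,w^\ell\quad\text{for all }\ell\in\mathcal L. \tag{22}$$
Recall that $\kappa=\mathcal Ib-\mu$. By (10) and (20), we can fix $x$ such that $\mathbb P_\tau(G_\tau)\ge1-\beta/2$ for all $m$.

Define $L_\tau$ as the integral of $\mathbf 1_{G_\tau}\Lambda^0$ against the law of $\varepsilon'$, with $e$ fixed. Since $\lambda_a(y)p(y)=p(y-a)\mathbf 1\{p(y-a)\le Kp(y)\}$, we have
$$\mathbb E_0[L_\tau\mathbf 1_E]=\mathbb P_\tau\big(E\cap G_\tau\cap\{p(\varepsilon_{\tau+k})\le Kp(e_{\tau+k})\text{ for }1\le k\le m\}\big).$$
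This proves (a) and (b).

**Step 4.** Let $s\le\tau$. If $\tau-s\ge m$, then $L_s$ is a function of $e^{\tau-}$ and $\mathbb E_0[L_\tau\mid e^{\tau-}]\le1$. Hence $\mathbb E_0L_sL_\tau\le1$.

Otherwise, let $\ell$ be the smallest element of $\mathcal L$ with $\ell\ge\tau-s$. Then $\ell$ is comparable to $1+\tau-s$. Write $\mathbb E_0L_sL_\tau$ as an integral over three independent i.i.d. sequences: $e$, a hidden past $\bar\varepsilon'$ for $s$, and a hidden past $\varepsilon'$ for $\tau$. Let $\bar V$ and $V$ be the corresponding drifts, and let $E^*$ be the event that both satisfy (21). By (22),
$$\mathbb E_0L_sL_\tau\le x\Big(\frac m\ell\Big)^{\kappa+2\delta}\,\mathbb E\Big[\mathbf 1_{E^*}\,w^\ell\prod_{k\le m}\lambda_{\bar V_k}(e_{s+k})\prod_{k\le\ell}\lambda_{V_k}(e_{\tau+k})\Big].$$

The variables $e_t$ with $\tau<t\le\tau+\ell$ enter neither the drifts nor $w^\ell$. Integrate them first. By (18), on $E^*$ their factors contribute at most
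$$\exp\Big(C\sum_{k\le\ell}|V_k|\,|\bar V_{k+\tau-s}|\Big)\le\exp\Big(C\big(1+\log(m/\ell)\big)^{1/2}\Big)\le C(m/\ell)^\delta .$$
Here we used (21) and the fact that $k+\tau-s$ is comparable to $\ell$.

Now drop the indicator. The sequence $\varepsilon'$ remains only in $w^\ell$. The factors of $w^\ell$ use disjoint coordinates of $\varepsilon'$, so $w^\ell$ integrates to one. Given $(e^{s-},\bar\varepsilon')$, the remaining factors $\lambda_{\bar V_k}(e_{s+k})$ integrate to at most one. Thus $\mathbb E_0L_sL_\tau\le C(m/\ell)^{\kappa'}$, which proves (c). ∎

*Proof of Theorem 4.* Let $\bar L$ be the average of $L_\tau$ over $\mathcal T_n$.

For the first assertion, take $m=n$. Since $\kappa'<1$, (c) gives $\mathbb E_0\bar L^2\le C_\beta$. By (a) and (b), a test $\phi$ has average type II error at least
$$\mathbb E_0\bar L(1-\phi)\ge q-\beta-(C_\beta\,\mathbb E_0\phi)^{1/2}.$$
Let $n\to\infty$ and then $\beta\to0$.

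For the second assertion, keep $m=n$ and fix $\delta\in(0,1)$. Cut $\mathcal T_n$ into intervals $I$ of $\lceil\delta n\rceil$ points, the last one possibly shorter. Put
$$\bar L_I=|\mathcal T_n|^{-1}\sum_{\tau\in I}L_\tau,\qquad E_I=\{\operatorname{dist}(\hat\tau_n,I)\le\delta n\}.$$
At most four of the events $E_I$ occur together. By the Cauchy–Schwarz inequality and (c), for large $n$,
$$\sum_I\mathbb E_0\bar L_I\mathbf 1_{E_I}\le2\Big(\sum_I\mathbb E_0\bar L_I^2\Big)^{1/2}\le C_\beta\,\delta^{(1-\kappa')/2}.$$
The average of $\mathbb P_\tau(|\hat\tau_n-\tau|>\delta n)$ is therefore at least $q-\beta-C_\beta\delta^{(1-\kappa')/2}$. Let $n\to\infty$, then $\delta\to0$, then $\beta\to0$.

For the third assertion, $q=1$. Take $m=\lfloor\delta n\rfloor$. By (b) and (c),
$$\mathbb E_0(\bar L-1)^2\le2\beta+C_\beta\delta .$$
Let $\mathbb P_\tau^m$ be the law of $e$ when $V_k$ is replaced by zero for $k>m$. By (a), $L_\tau\,d\mathbb P_0\le d\mathbb P_\tau^m$. By (10) and (F-2), the law of $(e_t)_{t\le n}$ under $\mathbb P_\tau^m$ is contiguous to its law under $\mathbb P_\tau$, along every sequence of dates.

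Suppose that the average type II error of $\phi_n$ tends to $0$. Then the type II error tends to $0$ uniformly over all but $o(n)$ dates. By contiguity, $\mathbb E_0\bar L(1-\phi_n)\to0$. Hence
$$\limsup_n\mathbb E_0(1-\phi_n)\le(2\beta+C_\beta\delta)^{1/2}.$$
Let $\delta\to0$ and then $\beta\to0$. ∎

## 6 Some examples

The integral formula in Section 2 shows that $\kappa$ increases with $|d|$ and with $\mathcal I$. For finite $\mathcal I$, it runs from $0$ to $\infty$ as $|d|$ runs over $(0,1/2)$. There is thus a critical value $d_c(\mathcal I)$ such that, for $0<|d|<1/2$, the break is detectable exactly when $|d|\ge d_c(\mathcal I)$. This value does not depend on the short-memory factor $\psi^*$.

Table 1 gives numerical solutions of $\kappa=1$. Each law is centred and scaled to unit variance.

| Innovation law | $\mathcal I$ | $d_c$ |
|---|---|---|
| Gaussian | $1$ | $0.458$ |
| Laplace, or Student with 3 degrees of freedom | $2$ | $0.425$ |
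| Gamma with shape 3 | $3$ | $0.398$ |
| Standard log-normal | $2\mathrm e^3(\mathrm e-1)\approx69.0$ | $0.128$ |
| Uniform, exponential, or any discrete law | $\infty$ | $0$ |

*Table 1. Critical memory parameter for several innovation laws.*

Consider the ARFIMA$(1,0.3,1)$ filter used in the simulations of Kouamo, Moulines and Roueff (2011). With Gaussian innovations, $\kappa\approx0.086$. No test of any fixed level below one is then uniformly consistent against the concatenation of two independent copies. With log-normal innovations, the spectrum and all wavelet variances are the same, but $\kappa\approx8.7$. The concatenation is then detected, and dated to within $O_P(1)$ observations.

The results apply to an integrated series when the concatenation is made on its $K$-th order differences and these satisfy (L-1) and (L-2). All statements are asymptotic. Since the evidence grows only logarithmically when $\mathcal I$ is finite, the transition should be expected to appear slowly near $\kappa=1$. We have not treated adaptation to an unknown innovation law.
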